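\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{How Many Transmitting Relays Is One Receiving Relay Worth in a Half-Duplex Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear deterministic networks with $n$ interconnected half-duplex relays, for large $n$. Jain, Cardone and Mohajer gave conditions under which it is optimal to let at most one relay transmit at a time, and noted a dual result in which at most one relay receives. We show that the rate of any schedule with at most one receiving relay can be achieved, up to a factor $1-o(1)$, with $\lceil\ln n\rceil$ relays transmitting at a time. We also construct networks in which the dual schedule is optimal and $(1-o(1))\ln n$ transmitters are necessary. More generally, the worst-case ratio between the best rates with at most $r$ receiving relays and with at most $k$ transmitting relays is $n(1-n^{-r/n})/k$, up to a factor $1+o(1)$ and an additive term of at most one. Finally, the worst-case ratio between the approximate capacity and the best rate with one transmitting relay is $n\big(1-\frac{1+o(1)+\ln\ln n}{\ln n}\big)$. The worst-case ratios carry over to Gaussian networks, up to an additive gap in rate that depends only on $n$.
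\end{abstract}

\section{Introduction}

A schedule for a network of $n$ half-duplex relays assigns a fraction of time to each of the $2^n$ receive/transmit states. Jain, Cardone and Mohajer~\cite{JCM} singled out two families of $n+1$ states: the family $\bbS$, in which at most one relay transmits, and the family $\bbS'$, in which at most one relay receives. They proved that $\bbS$ achieves the approximate capacity of the linear deterministic model under two determinant conditions, and observed that similar conditions exist for $\bbS'$.

The two families are mirror images, but only $\bbS$ saves transmit power, since $\bbS'$ keeps at least $n-1$ relays in transmit mode. This raises two questions about the reach of~\cite{JCM}. Can a schedule on $\bbS'$ be replaced by one with few transmitters? And how much can $\bbS$, or its extension to $k$ transmitters, lose when the determinant conditions fail?

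We answer both questions for worst-case networks as $n\to\infty$. First, one receiving relay is worth $(1+o(1))\ln n$ transmitting relays. This many always suffice to replace $\bbS'$ with a vanishing relative loss, and this many may be needed even when $\bbS'$ is optimal. Second, there are networks in which $k$ transmitters achieve only a fraction $(1+o(1))k/n$ of the approximate capacity, for every $k$. In these networks, almost all relays must transmit almost all the time. For $k=1$ we also find the next two terms of the worst-case ratio. A single formula, for $r$ receivers against $k$ transmitters, interpolates between the two answers.

\smallskip
\noindent{\bf Related Work.}
The linear deterministic model is due to~\cite{ADT}, and it was shown in~\cite{CTK} that some set of $n+1$ states is always optimal. The results of~\cite{JCM} (see also~\cite{JCMjournal}) identify networks in which this set is $\bbS$ or $\bbS'$.

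Worst-case ratios have mostly been studied for the selection of a fixed subnetwork, starting with~\cite{NOF}. In half-duplex diamond networks with non-interconnected relays, some $k$ relays retain a fraction $k/n$ of the approximate capacity~\cite{CEFT}, and the best relay retains the tight fraction $1/(2+2\cos\frac{2\pi}{n+2})>1/4$~\cite{JMC}. Hence $\bbS$ and $\bbS'$ lose only a constant factor in such networks. In full-duplex networks of arbitrary topology, the best route retains the tight fraction $1/(\lfloor n/2\rfloor+1)$~\cite{ESF}. The examples in~\cite{ESF} are built from parallel two-relay paths. In our setting, such paths show that $\bbS$ can lose a factor of about $n/2$, and they do not separate $\bbS$ from $\bbS'$. We are not aware of an earlier worst-case comparison of the two families.

Our proofs use three known ideas: the reduction to a chain of cuts by submodularity~\cite{Lovasz,CTK}, the relation between cut values and weighted matchings~\cite{CTKS}, and the threshold rule of streaming submodular maximization~\cite{BMKK}. The extremal networks combine links of many lengths, as opportunistic routing does~\cite{ExOR}.

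\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} gives the model and recalls the result of~\cite{JCM}. Section~\ref{sec:main} states our results. Section~\ref{sec:upper} proves the guarantees, and Section~\ref{sec:lower} constructs the networks that match them. Two lemmas and the Gaussian extension are proved in the appendices.

\section{Notation and System Model}\label{sec:model}

\noindent\emph{Notation:} We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $[y]^+=\max\{y,0\}$. The length of $E\subseteq[0,1)$ is $|E|$. Throughout,
\[
\Lambda=\ln n,\qquad \beta=\frac{\ln\Lambda}{\Lambda},\qquad \delta=\Lambda^{-2}.
\]
All constants in $O(\cdot)$ are absolute, and asymptotic statements assume that $n$ exceeds an absolute constant.

A network has a source $s$, a destination $d$ and relays $[n]$. The link from $j\in\{s\}\cup[n]$ to $i\in[n]\cup\{d\}$, $i\ne j$, has an integer capacity $\eta_{ij}\ge0$, and $\eta_{ds}=0$. A link of capacity zero is absent. Let $\eta=\max\eta_{ij}$ and let $\bD$ be the $\eta\times\eta$ down-shift matrix over $\mathbb{F}_2$. A receiving node $i$ observes $\sum_j\bD^{\eta-\eta_{ij}}X_j$, where $X_j\in\mathbb{F}_2^\eta$ and $j$ ranges over the transmitting nodes. For disjoint sets $\cA$ of transmitters and $\cB$ of receivers, let
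\[
\rho(\cA,\cB)=\mathrm{rank}\big[\bD^{\eta-\eta_{ij}}\big]_{i\in\cB,\,j\in\cA}.
\]
If $\cA$ or $\cB$ is a single node, this is the largest capacity of a link from $\cA$ to $\cB$.

A \emph{state} is the set $\cS\subseteq[n]$ of transmitting relays, and the relays in $\cS^c=[n]\setminus\cS$ receive. The source always transmits and the destination always receives. A \emph{cut} is the set $\Omega\subseteq[n]$ of relays on the side of $s$. A link \emph{crosses} it if it goes from $\{s\}\cup\Omega$ to $\{d\}\cup\Omega^c$. The value of the cut in state $\cS$ is
\[
f^\Omega_\cS=\rho\big(\{s\}\cup(\Omega\cap\cS),\ \{d\}\cup(\Omega^c\cap\cS^c)\big).
\]
A \emph{schedule} $\bm\lambda$ is a probability distribution on states, and its \emph{rate} is $\min_\Omega\sum_\cS\lambda_\cS f^\Omega_\cS$. We define
\begin{align*}
\sT_k&=\text{the largest rate of a schedule supported on }\{\cS:|\cS|\le k\},\\
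\sR_r&=\text{the largest rate of a schedule supported on }\{\cS:|\cS^c|\le r\}.
\end{align*}
The approximate capacity is $\sC=\sT_n=\sR_n$. The families $\bbS$ and $\bbS'$ achieve $\sT_1$ and $\sR_1$, respectively. The \emph{reverse} of a network is obtained by reversing every link and exchanging the roles of $s$ and $d$.

We use the result of~\cite[Thm.~1, Props.~4 and~6]{JCM} in the following form. Number the relays so that $\eta_{1s}\le\dots\le\eta_{ns}$, and consider the $n+2$ linear equations
\begin{equation}\label{eq:JCM}
\sum_{\cS\in\bbS}\lambda_\cS=1,\qquad t=\sum_{\cS\in\bbS}\lambda_\cS f^{[i:n]}_\cS,\quad i\in[n+1],
\end{equation}
in $t$ and $(\lambda_\cS)_{\cS\in\bbS}$. \emph{If~\eqref{eq:JCM} has a unique solution, and this solution has $\lambda_\varnothing\ge0$, then $\sC=\sT_1=t$.} By Cramer's rule, these two hypotheses are the determinant conditions of~\cite{JCM}.

Our goal is to determine
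\[
\Gamma_n(r,k)=\sup\frac{\sR_r}{\sT_k},\qquad r,k\in[n],
\]
where the supremum is over all $n$-relay networks with $\sC>0$. These have $\sT_k>0$ by Proposition~\ref{prop:basic} below.

\section{Main Results: Exchanging Receivers for Transmitters}\label{sec:main}

Our first result gives the number of transmitters needed to replace $\bbS'$.

\begin{theorem}\label{thm:one}
(a) Every $n$-relay network satisfies $\sT_{\lceil\ln n\rceil}\ge(1-O(\sqrt\beta))\,\sR_1$.

(b) For every large $n$, there is an $n$-relay network whose reverse satisfies the determinant conditions of~\cite{JCM}, and for which
\[
\sR_1=\sC>0\qquad\text{and}\qquad \sT_k\le(1+O(\beta))\frac{k}{\ln n}\,\sC\quad\text{for all }k\in[n].
\]

(c) For all $k\in[n]$, we have $\Gamma_n(1,k)=(1+O(\sqrt\beta))\max\{1,(\ln n)/k\}$.
\end{theorem}

The second result covers any number of receivers.

\begin{theorem}\label{thm:general}
Let $\Phi_r=n(1-n^{-r/n})$. For all $r,k\in[n]$,
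\[
(1-O(\beta))\frac{\Phi_r}{k}\le\Gamma_n(r,k)\le(1+O(\beta))\Big(\frac{\Phi_r}{k}+1\Big).
\]
\end{theorem}

The third result refines the case $r=n$, where $\sR_r$ is the approximate capacity.

\begin{theorem}\label{thm:cap}
Let $\sigma_n=1-\frac{1+\ln\ln n}{\ln n}$. For all $k\in[n]$,
\[
\big(\sigma_n-O(\beta^2)\big)\frac nk\le\Gamma_n(n,k)\le\min\Big\{\frac nk,\ \big(\sigma_n+O(\beta^2)\big)\frac nk+1\Big\}.
\]
In particular, $\sup\sC/\sT_1=n(\sigma_n+O(\beta^2))$.
\end{theorem}

\begin{rem}
Reversal exchanges $\sT_k$ and $\sR_k$, so each theorem has a dual. For example, the best rates on $\bbS$ and on $\bbS'$ are always within a factor $(1+o(1))\ln n$ of each other. This factor is attained in each direction by a network in which the better family is optimal.
\end{rem}

\begin{rem}
For $r=o(n/\ln n)$ we have $\Phi_r\sim r\ln n$. For $r\sim cn/\ln n$ with $c>0$ fixed, we have $\Phi_r\sim(1-e^{-c})n$. Theorem~\ref{thm:general} is asymptotically exact whenever $\Phi_r/k\to\infty$. Theorems~\ref{thm:one} and~\ref{thm:cap} remove this restriction for $r=1$ and $r=n$. For general $r$ and bounded $\Phi_r/k$, we do not determine the exact constant.
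\end{rem}

\begin{rem}
The lower bound in Theorem~\ref{thm:cap} comes from one network for all $k$, and it also applies to schedules with $k$ transmitters \emph{on average} (Proposition~\ref{prop:net}). In that network, a schedule of rate $(1-\gamma)\sC$ keeps at least $(1-\gamma-o(1))n$ relays transmitting on average. Thus, without conditions on the network, the conclusion of~\cite{JCM} fails by a constant factor even if one transmitter is relaxed to $cn$ transmitters, for any fixed $c<1$.
\end{rem}

The Gaussian versions of these bounds are given in Appendix~\ref{app:gauss}.

\subsection{Properties of the Cut Values}

For a transmitter $j\notin\cA\cup\cB$, define its \emph{gain} as $\partial_j(\cA,\cB)=\rho(\cA\cup\{j\},\cB)-\rho(\cA,\cB)$.

\begin{prop}\label{prop:basic}
(i) The gain is non-negative, non-increasing in $\cA$ and non-decreasing in $\cB$.

(ii) If $k\le k'$, then $\sT_k\ge(k/k')\sT_{k'}$.

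(iii) The value of $\sT_k$ for a network equals the value of $\sR_k$ for its reverse.
\end{prop}

\begin{proof}
(i) The gain is the dimension of the span of the columns of $j$ modulo the columns of $\cA$. Enlarging $\cA$ or shrinking $\cB$ maps this span onto the new one.

(ii) In an optimal schedule for $\sT_{k'}$, replace each state $\cS$ with $|\cS|>k$ by a uniformly random $k$-subset $\cA$. Fix a cut $\Omega$ and keep only the receivers of state $\cS$. Add the relays of $\cS\cap\Omega$ to $\{s\}$ in a fixed order and record their gains. By (i), these gains do not decrease if the relays outside $\cA$ are skipped. Each relay is kept with probability $k/|\cS|\ge k/k'$, so $\mathbb{E}f^\Omega_\cA\ge(k/k')f^\Omega_\cS$.

(iii) Reversing the order of the $\eta$ coordinates turns $\bD^T$ into $\bD$. Hence $f^\Omega_\cS$ in a network equals $f^{\Omega^c}_{\cS^c}$ in its reverse.
\end{proof}

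The next lemma bounds the joint gain of several transmitters by the weight of a matching. It is proved in Appendix~\ref{app:match}.

\begin{lemma}\label{lem:match}
Let $\cA$ and $\cJ$ be disjoint sets of transmitters, and let $i_1,\dots,i_m$ be distinct receivers outside them. Put $\cB_l=\{i_l,\dots,i_m\}$ and $w_{lj}=\partial_j(\cA,\cB_l)$. Then there is a matching $\mathcal{M}\subseteq[m]\times\cJ$ such that
\[
\rho(\cA\cup\cJ,\cB_1)-\rho(\cA,\cB_1)\le\sum_{(l,j)\in\mathcal{M}}w_{lj}.
\]
\end{lemma}

\section{Proof of the Guarantees}\label{sec:upper}

The proof has three steps. We first place the nodes on a line so that every state with at most $k$ transmitters has a small average cut value, and we show how to select few transmitters from an arbitrary state. We then deduce the upper bounds in Theorems~\ref{thm:general} and~\ref{thm:cap}. Finally, we prove Theorem~\ref{thm:one}(a) by merging transmitters selected from different states.

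\subsection{A Chain of Cuts and a Selection Lemma}

\begin{prop}\label{prop:chain}
For every network and every $k$, there are positions $x_1,\dots,x_n\in[0,1]$ such that the cuts $\Omega_\theta=\{i\in[n]:x_i\le\theta\}$ satisfy
\begin{equation}\label{eq:dual}
\int_0^1f^{\Omega_\theta}_\cA\dd\theta\le\sT_k\qquad\text{for every state $\cA$ with }|\cA|\le k.
\end{equation}
\end{prop}

\begin{proof}
By the minimax theorem, there is a random cut $\Omega$ with $\mathbb{E}f^\Omega_\cA\le\sT_k$ whenever $|\cA|\le k$. Let $x_i=\Pr(i\notin\Omega)$. For uniform $\theta$, the cut $\Omega_\theta$ has the same marginals as $\Omega$. The function $f^\Omega_\cA$ is submodular in $\Omega$ (see~\cite{CTK} and~\cite[Prop.~2]{JCM}). Among random sets with given marginals, the one supported on a chain minimizes the expectation of every submodular function~\cite{Lovasz}. This gives~\eqref{eq:dual}.
\end{proof}

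Fix such positions and set $x_d=1$. Averaging the cut constraints over a measurable set $E\subseteq[0,1)$ gives
\begin{equation}\label{eq:avg}
|E|\,\sR_r\le\max_{|\cS^c|\le r}\int_Ef^{\Omega_\theta}_\cS\dd\theta .
\end{equation}
To compare~\eqref{eq:avg} with~\eqref{eq:dual}, we keep the receivers of $\cS$ and only some of its transmitters. For $\cA\subseteq\cS$, an interval $I\subseteq[0,1)$ and an integer $\kappa\ge1$, let
\[
\varphi_{\cA,\cS}(\theta)=\rho\big(\{s\}\cup(\cA\cap\Omega_\theta),\ \{d\}\cup(\cS^c\setminus\Omega_\theta)\big),\qquad
V_\kappa(\cS,I)=\max_{\cA\subseteq\cS,\ |\cA|\le\kappa}\int_I\varphi_{\cA,\cS}\dd\theta .
\]
Since $\varphi_{\cA,\cS}(\theta)\le f^{\Omega_\theta}_\cA$, we have $V_\kappa(\cS,I)\le\sT_k$ for $\kappa\le k$. The following selection lemma is proved in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
Let $\cS$ be a state, let $E\subseteq I=[\theta_0,\theta_1)$, and suppose that the integrals
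\[
J_i=\int_{E\cap[0,x_i)}\frac{\mathrm{d}\theta}{\min\{x_i,\theta_1\}-\theta},\qquad i\in\cS^c\cup\{d\},
\]
are finite. For $\epsilon\in(0,1]$, put $\psi(\epsilon)=1-\epsilon-\epsilon\ln(1/\epsilon)$, so that $\psi(\epsilon)\ge0=\psi(1)$. Then
\[
\int_Ef^{\Omega_\theta}_\cS\dd\theta\le V_\kappa(\cS,I)\bigg(1+\frac{|\cS|\,\psi(\epsilon)+\epsilon\sum_{i\in\cS^c\cup\{d\}}J_i}{\kappa}\bigg).
\]
\end{lemma}

\subsection{The Upper Bounds in Theorems~\ref{thm:general} and~\ref{thm:cap}}

Take $I=[0,1)$, $\kappa=k$ and $E=[0,1-\delta)\setminus\bigcup_{i\in[n]}(x_i-\delta/n,x_i)$. Then $|E|\ge1-2\delta$ and $J_d\le\ln(1/\delta)=2\ln\Lambda$. Every relay has $J_i\le\Lambda_+$, where $\Lambda_+=\ln(n/\delta)=\Lambda+2\ln\Lambda$. By~\eqref{eq:avg} and Lemma~\ref{lem:select},
\begin{equation}\label{eq:master}
(1-2\delta)\frac{\sR_r}{\sT_k}\le1+\frac1k\max_{0\le r'\le r}\Big\{(n-r')\psi(\epsilon)+r'\epsilon\Lambda_++2\epsilon\ln\Lambda\Big\}.
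\end{equation}

For Theorem~\ref{thm:general}, choose $\epsilon=n^{-r/n}$. Then $n\psi(\epsilon)+r\epsilon\Lambda=\Phi_r$, and in particular $r\epsilon\Lambda\le\Phi_r$. The maximum in~\eqref{eq:master} is therefore at most
\[
\Phi_r+2(r+1)\epsilon\ln\Lambda\le(1+4\beta)\Phi_r,
\]
which gives the upper bound.

For Theorem~\ref{thm:cap}, choose $\epsilon=(1-2\beta)/\Lambda_+=(1-O(\beta))/\Lambda$. Then $\psi(\epsilon)=\sigma_n+O(\beta^2)$. Since $\sigma_n=1-\beta-1/\Lambda$, we have $\epsilon\Lambda_+=1-2\beta\le\psi(\epsilon)$ for large $n$. The maximum in~\eqref{eq:master} is thus attained at $r'=0$ and equals $n(\sigma_n+O(\beta^2))$. The factor $1-2\delta$ is absorbed in the error term, because $\delta=O(\beta^2)$ and $k\le n$. The other bound, $\Gamma_n(n,k)\le n/k$, is Proposition~\ref{prop:basic}(ii).

\subsection{Proof of Theorem~\ref{thm:one}(a)}

For $r=1$ and $k=\lceil\Lambda\rceil$, the bound~\eqref{eq:master} loses a factor of about two. To remove it, we treat separately the cuts that lie close to the receiving relay.

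Let $k=\lceil\Lambda\rceil$, $k_0=\lceil\sqrt\beta\Lambda\rceil$ and $g=k-k_0=(1-O(\sqrt\beta))\Lambda$. Use the positions of Proposition~\ref{prop:chain} for this $k$. Divide $[0,1)$ into $k^5$ equal half-open intervals, called \emph{cells}. Define
\[
v_0=\max_{\cS\in\bbS'}V_{k_0}(\cS,[0,1)),\qquad
v_I=\max_{i\in[n]:\,x_i\in I}V_1([n]\setminus\{i\},I)\quad\text{for each cell }I,
\]
with $v_I=0$ if $I$ contains no relay. Let $\cH$ consist of $k^3$ cells with the largest values $v_I$, and let $v=\min_{I\in\cH}v_I$. We prove that
\begin{equation}\label{eq:two}
\sR_1\le(1+O(\sqrt\beta))(v_0+gv)\qquad\text{and}\qquad v_0+gv\le(1+O(1/k))\,\sT_k .
\end{equation}
Together, these inequalities give Theorem~\ref{thm:one}(a).

\smallskip
\noindent$\bullet$ \emph{Splitting a state.}
Obtain $E$ from $[0,1)$ by removing the cells of $\cH$, the last fraction $\delta$ of every cell, and the intervals $(x_i-\delta/n,x_i)$ for $i\in[n]$. Then $|E|\ge1-3\delta$. Let $\cS\in\bbS'$. If $\cS$ has a receiving relay $i$ with $x_i<1$, let $I$ be the cell containing $x_i$. Otherwise, let $I=\varnothing$.

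If $\theta\in E\setminus I$, then every receiver of $\cS$ to the right of $\theta$, including $d$, is at distance at least $\delta/k^5$ from $\theta$. Lemma~\ref{lem:select} on $[0,1)$, with $\epsilon=1$ and $\kappa=k_0$, gives
\[
\int_{E\setminus I}f^{\Omega_\theta}_\cS\dd\theta\le v_0\Big(1+\frac{2\ln(k^5/\delta)}{k_0}\Big)=(1+O(\sqrt\beta))\,v_0 .
\]
If $E\cap I$ is non-empty, then $I\notin\cH$, and so $v_I\le v$. Lemma~\ref{lem:select} on $I$, with $\epsilon=\kappa=1$, gives
\[
\int_{E\cap I}f^{\Omega_\theta}_\cS\dd\theta\le v\big(1+\ln(n/\delta)+\ln(1/\delta)\big)=(1+O(\sqrt\beta))\,gv .
\]
Adding the two bounds and using~\eqref{eq:avg} proves the first inequality in~\eqref{eq:two}.

\smallskip
\noindent$\bullet$ \emph{Merging states.}
Since $v_0\le\sT_k$, we may assume $v>0$. Let $\cA_0\subseteq\cS_0$ attain $v_0$, and write $\varphi_0=\varphi_{\cA_0,\cS_0}$. For $I\in\cH$, let the relay $i_I$ and the set $\cA_I\subseteq[n]\setminus\{i_I\}$ attain $v_I$. The relays $i_I$ are distinct, since they lie in different cells. Choose a uniformly random $g$-subset $\cG$ of $\cH$, and put
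\[
\cY=\cS_0^c\cup\{i_I:I\in\cG\},\qquad \cA=\Big(\cA_0\cup\bigcup_{I\in\cG}\cA_I\Big)\setminus\cY .
\]
The state $\cA$ has at most $k_0+g=k$ transmitters, and all the relays of $\cY$ receive in it.

Let $e_j(\theta)=f^{\Omega_\theta}_{\{j\}}$, so that $\int_0^1e_j\dd\theta\le\sT_k$. Deleting a transmitter $j$ lowers a rank across $\Omega_\theta$ by at most $e_j(\theta)$. Therefore
\[
f^{\Omega_\theta}_\cA\ge\varphi_{\cA_I,[n]\setminus\{i_I\}}(\theta)-\sum_{j\in\cY\setminus\{i_I\}}e_j(\theta)\qquad\text{for }\theta\in I\in\cG .
\]
If no $i_I$ with $I\in\cG$ belongs to $\cA_0$, then $\cA_0\subseteq\cA\subseteq\cS_0$, and so $f^{\Omega_\theta}_\cA\ge\varphi_0(\theta)$. We use this bound outside the cells of $\cG$. Integrating, and using~\eqref{eq:dual} and $v_0\le\sT_k$, we get $\sT_k\ge v_0+gv-Z$, where
\[
Z=\sum_{I\in\cG}\bigg(\int_I\varphi_0\dd\theta+\sT_k\,\mathbf{1}\{i_I\in\cA_0\}+\sum_{j\in\cY\setminus\{i_I\}}\int_Ie_j\dd\theta\bigg).
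\]
A given cell of $\cH$ is chosen with probability $g/k^3$, and two given cells with probability at most $(g/k^3)^2$. The cells are disjoint, at most $k_0$ of the relays $i_I$ lie in $\cA_0$, and $|\cS_0^c|\le1$. Hence
\[
\mathbb{E}Z\le\frac g{k^3}\big(\sT_k+k_0\sT_k+\sT_k\big)+\Big(\frac g{k^3}\Big)^2k^3\,\sT_k=O(1/k)\,\sT_k .
\]
This proves the second inequality in~\eqref{eq:two}.

\section{Construction of the Extremal Networks}\label{sec:lower}

\subsection{A Network with Links of Many Lengths}

We place the relays on a line and use links whose capacity is inversely proportional to their length. Each transmitter then contributes at most one unit to the sum of the cut values along the line. A receiver can collect many units, by taking different signal levels from links of different lengths.

Fix integers $1\le L_1\le\dots\le L_K<m$ with $m(K+1)\le n$, and set
\[
N=m-L_K,\qquad W=N\prod_{\ell=1}^KL_\ell,\qquad B=n(n+1)KW,\qquad
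G=1+\sum_{\ell=1}^{K-1}\Big(1-\frac{L_\ell}{L_{\ell+1}}\Big)\le K .
\]
For each $p\in[m]$ there is a \emph{hub} $b_p$ at location $p$. For each $p\in[m]$ and $\ell\in[K]$ there is a \emph{feeder} $a_{p,\ell}$ at location $[p-L_\ell]^+$. The remaining relays are \emph{spares}, at location $0$. The links are as follows, where a \emph{strong} link has capacity $B$.
\begin{itemize}
\item There is a \emph{weak} link $a_{p,\ell}\to b_p$ of capacity $W/L_\ell$.
\item There is a strong link into $a_{p,\ell}$, from $b_{p-L_\ell}$ if $p>L_\ell$ and from $s$ otherwise.
\item There is a strong link $b_p\to d$ for each $p>N$, and a strong link from $s$ to each spare.
\end{itemize}

\begin{prop}\label{prop:net}
In this network, every schedule has rate at most $\frac WN\sum_\cS\lambda_\cS|\cS|$. Moreover,
\[
\sT_k\le\frac{kW}N\qquad\text{and}\qquad\sR_r\ge\Big(1-\frac1n\Big)\frac{\min\{r,m\}}m\,WG .
\]
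\end{prop}

\begin{proof}
For $q\in[0:N-1]$, let $\Omega^q$ be the set of relays at locations at most $q$. No strong link crosses these cuts, and the weak link of $a_{p,\ell}$ crosses at most $L_\ell$ of them. Thus $\sum_qf^{\Omega^q}_\cS\le W|\cS|$. This proves the first claim and the bound on $\sT_k$.

For the bound on $\sR_r$, we first define a flow from $s$ to $d$. Let $y_\ell=W/L_\ell-W/L_{\ell+1}$ for $\ell<K$, and $y_K=W/L_K$. Send $y_\ell$ through every feeder $a_{p,\ell}$. Each hub then receives $\sum_\ell y_\ell$. For each $\ell$, the hub $b_p$ forwards $y_\ell$ to $a_{p+L_\ell,\ell}$ if $p+L_\ell\le m$. Otherwise $p>N$, and it forwards $y_\ell$ to $d$. The flow is conserved at every relay, and its value is $\sum_\ell L_\ell y_\ell=WG$.

Now use the following schedule. With probability $1/n$, choose a uniform state of $\bbS'$. Otherwise, let a uniformly random set of $\min\{r,m\}$ hubs receive, and let all other relays transmit.

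Every link is active in some state of $\bbS'$. Hence a cut crossed by a strong link has average value at least $B/(n(n+1))\ge WG$.

Consider a cut $\Omega$ crossed by no strong link. For a hub $b_p\notin\Omega$, let $c_p$ be the largest capacity of a crossing link into $b_p$, or $0$ if there is none. If $\ell$ is the smallest index with $a_{p,\ell}\in\Omega$, then the crossing flow into $b_p$ is at most $y_\ell+\dots+y_K=W/L_\ell=c_p$. The total crossing flow is at least $WG$, so $\sum_{b_p\notin\Omega}c_p\ge WG$. Each feeder has only one outgoing link. In the second part of the schedule, the transfer matrix of the cut is therefore block diagonal, and its rank is the sum of $c_p$ over the receiving hubs outside $\Omega$. Averaging gives the claim.
\end{proof}

\noindent{\bf Example 1.} Take $K=2$, $(L_1,L_2)=(1,10)$, $m=100$ and $n=300$. Then $N=90$ and $G=1.9$, so $\sC/\sT_1\ge\frac{299}{300}\cdot90\cdot1.9>170$. This already exceeds the ratio $n/2=150$ of parallel two-relay paths.\hfill$\diamond$

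\subsection{The Lower Bounds in Theorems~\ref{thm:general} and~\ref{thm:cap}}\label{sec:param}

Given an integer $1\le K\le\Lambda^2$, choose
\[
m=\Big\lfloor\frac n{K+1}\Big\rfloor,\qquad \Lambda_-=(1-8\beta)\Lambda,\qquad M=e^{\Lambda_-/K},\qquad L_\ell=\lceil KM^{\ell-1}\rceil .
\]
Since $M^K=n\Lambda^{-8}$, for large $n$ we have
\begin{equation}\label{eq:sizes}
L_1\le\Lambda^2,\qquad L_K=O(n\Lambda^{-6}),\qquad N\ge\frac n{2\Lambda^2},\qquad \frac Nm=1-O(\Lambda^{-4}).
\end{equation}
Let $Q(K,y)=K(1-e^{-y/K})$. This function is increasing in both arguments and homogeneous of degree one, and $y-y^2/(2K)\le Q(K,y)\le y$. From $L_\ell/L_{\ell+1}\le(1+1/K)/M$, we obtain
\begin{equation}\label{eq:G}
G\ge K-\frac{(K-1)(1+1/K)}M\ge Q(K,\Lambda_-).
\end{equation}
Proposition~\ref{prop:net} now gives
\begin{equation}\label{eq:low}
\Gamma_n(r,k)\ge(1-O(\delta))\,\frac{\min\{r,m\}\,Q(K,\Lambda_-)}k .
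\end{equation}

For Theorem~\ref{thm:general}, note that $\Phi_r=r\,Q(n/r,\Lambda)$. Suppose first that $r\le\beta n$, and take $K=\min\{\lfloor n/r\rfloor-1,\lfloor\Lambda^2\rfloor\}$. Then $m\ge r$. If $K=\lfloor n/r\rfloor-1$, then $K\ge(1-2\beta)n/r$, and so
\[
Q(K,\Lambda_-)\ge(1-8\beta)\,Q(n/r,\Lambda).
\]
If $K=\lfloor\Lambda^2\rfloor$, then
\begin{equation}\label{eq:bigK}
Q(K,\Lambda_-)\ge\Lambda_--1\ge(1-9\beta)\Lambda\ge(1-9\beta)\,Q(n/r,\Lambda).
\end{equation}
In both cases,~\eqref{eq:low} gives the lower bound. For $r>\beta n$, use the network for $r_0=\lfloor\beta n\rfloor$. This suffices because $\sR_r\ge\sR_{r_0}$, $\Phi_{r_0}=n(1-O(1/\Lambda))$ and $\Phi_r\le n$.

For Theorem~\ref{thm:cap}, take $K=\lfloor1/\beta\rfloor$. Then $mK\ge n(1-\beta)-K$ and
\[
e^{-\Lambda_-/K}\le e^{-\beta\Lambda_-}=\Lambda^{-1}e^{8\beta\ln\Lambda}=\Lambda^{-1}+O(\beta^2).
\]
Thus $m\,Q(K,\Lambda_-)\ge n(\sigma_n-O(\beta^2))$, and~\eqref{eq:low} with $r=n$ gives the lower bound. This completes the proofs of Theorems~\ref{thm:general} and~\ref{thm:cap}.

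\subsection{Proof of Theorem~\ref{thm:one}(b) and (c)}

Build the network of Section~\ref{sec:param} on $n-1$ relays, with $K=\lfloor\Lambda^2\rfloor$ and $m=\lfloor(n-1)/(K+1)\rfloor$. The estimates~\eqref{eq:sizes}, \eqref{eq:G} and~\eqref{eq:bigK} still hold, and $B\ge nW$. Turn its destination into relay $n$. Join this relay to a new destination by a link of capacity $\tau\ge1$, to be chosen below. The new link crosses none of the cuts $\Omega^q$, so we still have
\begin{equation}\label{eq:Tk}
\sT_k\le kW/N .
\end{equation}

We now solve~\eqref{eq:JCM} for the \emph{reverse} of this network. Its source has a single link, of capacity $\tau$, to relay $n$. Hence any numbering of the other relays is admissible. Number them by non-decreasing location, with the hub first at each positive location. Then every relay has an outgoing link, and all its links go to $d$ or to relays with smaller numbers.

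\smallskip
\noindent$\bullet$ \emph{The solution is unique.}
For $i\le j\le n$, let $\mu_j(i)$ be the largest capacity of a link from $j$ to $\{d\}\cup[i-1]$. It is non-decreasing in $i$. Moreover, $\mu_j(j)=W/L_1$ for a hub, and $\mu_j(j)=B$ for every other relay. The source link does not cross $[i:n]$ when $i\le n$. The corresponding equations in~\eqref{eq:JCM} therefore read $t=\sum_{j\ge i}\lambda_{\{j\}}\mu_j(i)$. They are triangular and force $\lambda_{\{j\}}=t\alpha_j$, where the numbers $\alpha_j$ are defined by
\begin{equation}\label{eq:alpha}
\sum_{j\ge i}\alpha_j\mu_j(i)=1,\qquad i\in[n].
\end{equation}
These numbers do not depend on $\tau$, and $\alpha_n=1/B$. The equation for $i=n+1$ reads $t=\tau(1-\lambda_{\{n\}})$. So~\eqref{eq:JCM} has a unique solution, with
\begin{equation}\label{eq:sol}
\frac1t=\frac1\tau+\frac1B,\qquad\lambda_\varnothing=1-t\alpha,\qquad\text{where }\alpha=\sum_{j=1}^n\alpha_j .
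\end{equation}

\smallskip
\noindent$\bullet$ \emph{A bound on $\alpha$.}
Subtracting consecutive equations in~\eqref{eq:alpha} gives
\[
\alpha_i\mu_i(i)=\sum_{j>i}\alpha_j\big(\mu_j(i+1)-\mu_j(i)\big),\qquad i<n.
\]
By backward induction, all $\alpha_i$ are non-negative. Then~\eqref{eq:alpha} implies $\alpha_i\le1/\mu_i(i)$.

For $q\in[0:N-1]$, the complement of $\Omega^q$ has the form $[i_q:n]$ with $i_q\le n$. Consider a hub $b_p$ with $L_K\le p\le N$. For $e\in[L_K]$, the feeder $a_{p,\ell}$ lies in $\Omega^{p-e}$ exactly when $L_\ell\ge e$. Hence, with $L_0=0$,
\[
\sum_{e=1}^{L_K}\mu_{b_p}(i_{p-e})=\sum_{\ell=1}^K(L_\ell-L_{\ell-1})\frac W{L_\ell}=WG .
\]
Summing~\eqref{eq:alpha} over $i=i_0,\dots,i_{N-1}$ shows that these hubs contribute at most $N/(WG)$ to $\alpha$. There are fewer than $2L_K$ other hubs, and each contributes at most $L_1/W$. The remaining relays contribute at most $n/B\le1/W$ in total. By~\eqref{eq:sizes}, \eqref{eq:G} and~\eqref{eq:bigK},
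\[
\alpha\le\frac NW\Big(\frac1G+\frac{2L_1L_K+1}N\Big)=\frac NW\Big(\frac1G+O(\Lambda^{-2})\Big)\le(1+O(\beta))\frac N{W\Lambda}.
\]

\smallskip
\noindent$\bullet$ \emph{The choice of $\tau$.}
Let $\tau=\lfloor1/\alpha\rfloor$. Since $W\ge N$, we have $\tau\ge(1-O(\beta))\Lambda W/N$. By~\eqref{eq:sol} and $B\ge nW$, the same estimate holds for $t$. Also $t<\tau\le1/\alpha$, so $\lambda_\varnothing>0$. The reverse network therefore satisfies the determinant conditions, and it has $\sC=\sT_1=t$. By Proposition~\ref{prop:basic}(iii), the original network has
\[
\sC=\sR_1=t\ge(1-O(\beta))\Lambda W/N .
\]
Together with~\eqref{eq:Tk}, this proves part (b).

The lower bound in part (c) follows from part (b) and $\sT_k\le\sC$. The upper bound follows from part (a), by Proposition~\ref{prop:basic}(ii) if $k\le\lceil\Lambda\rceil$ and by monotonicity of $\sT_k$ otherwise. This completes the proof of Theorem~\ref{thm:one}.

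\appendices

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

By Egerv\'ary's theorem~\cite[Ch.~17]{Schrijver}, there are non-negative integers $p_j$ and $q_l$ such that $p_j+q_l\ge w_{lj}$ for all $l$ and $j$, and $\sum_jp_j+\sum_lq_l$ is the maximum weight of a matching. It suffices to bound the joint gain by this sum.

Let $\bD$ act on each receiver's copy of $\mathbb{F}_2^\eta$. If $\mathbf{g}_j$ is the first column of transmitter $j$, then its columns are $\mathbf{g}_j,\bD\mathbf{g}_j,\dots,\bD^{\eta-1}\mathbf{g}_j$. Their span is $\bD$-invariant. Let $\mathcal{V}_l$ be the space $(\mathbb{F}_2^\eta)^{\cB_l}$ modulo the columns of $\cA$, and let $\mathcal{V}_{m+1}=0$. Then $\bD$ acts nilpotently on each $\mathcal{V}_l$. The columns of $j$ span an invariant subspace of dimension $w_{lj}$ in $\mathcal{V}_l$, so $\bD^{w_{lj}}\mathbf{g}_j=0$ in $\mathcal{V}_l$.

Let $\mathcal{Z}_l\subseteq\mathcal{V}_l$ be spanned by the vectors $\bD^e\mathbf{g}_j$ with $j\in\cJ$ and $e\ge p_j$. Since $p_j+q_l\ge w_{lj}$, we have $\bD^{q_l}\mathcal{Z}_l=0$.

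Deleting receiver $i_l$ defines a map $\mathcal{V}_l\to\mathcal{V}_{l+1}$ that commutes with $\bD$ and takes $\mathcal{Z}_l$ onto $\mathcal{Z}_{l+1}$. Its kernel is the image of the copy of $\mathbb{F}_2^\eta$ that belongs to $i_l$. On this kernel, $\bD$ has at most one Jordan block. The vectors of the kernel that are annihilated by $\bD^{q_l}$ thus form a space of dimension at most $q_l$. It follows that $\dim\mathcal{Z}_l-\dim\mathcal{Z}_{l+1}\le q_l$, and hence $\dim\mathcal{Z}_1\le\sum_lq_l$.

The joint gain is the dimension of the span of the columns of $\cJ$ in $\mathcal{V}_1$. This span is generated by $\mathcal{Z}_1$ and the $\sum_jp_j$ vectors $\bD^e\mathbf{g}_j$ with $e<p_j$. The lemma follows.

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

Write $V=V_\kappa(\cS,I)$ and $c=V/\kappa$. Scan the relays $j\in\cS$ in non-decreasing order of position. Let $\cA_j$ be the set of relays accepted before $j$, and put
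\[
u_j=\varphi_{\cA_j\cup\{j\},\cS}-\varphi_{\cA_j,\cS}\ge0,\qquad U_j(\theta)=\int_\theta^{\theta_1}u_j(\theta')\dd\theta' .
\]
Accept $j$ if and only if $U_j(\theta_0)>c$, and let $\cA$ be the final accepted set. If $\kappa$ relays were accepted, the first $\kappa$ of them would give an integral larger than $\kappa c=V$, which is impossible. Hence $|\cA|<\kappa$ and
\begin{equation}\label{eq:accepted}
\int_I\varphi_{\cA,\cS}\dd\theta\le V .
\end{equation}
Let $\cB(\theta)=\{i\in\cS^c\cup\{d\}:x_i>\theta\}$. For $\theta\ge x_j$, the order of the scan ensures that $\cA_j\subseteq\Omega_\theta$. Thus
\begin{equation}\label{eq:u}
u_j(\theta)=\partial_j\big(\{s\}\cup\cA_j,\cB(\theta)\big)\qquad\text{for }\theta\ge x_j .
\end{equation}

Fix $\theta\in E$, and list $\cB(\theta)$ as $i_1,\dots,i_m$ in non-decreasing order of position. Apply Lemma~\ref{lem:match} to the sets $\{s\}\cup(\cA\cap\Omega_\theta)$ and $\cJ=(\cS\setminus\cA)\cap\Omega_\theta$. It bounds $f^{\Omega_\theta}_\cS-\varphi_{\cA,\cS}(\theta)$ by the weight of a matching.

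Consider a pair $(l,j)$ of this matching with weight $w>0$, and let $i=i_l$. We have $\cA_j\subseteq\cA\cap\Omega_\theta$. We also have $\cB_l\subseteq\cB(\theta')$ for every $\theta'\in[\theta,x_i)$. By~\eqref{eq:u} and Proposition~\ref{prop:basic}(i), $w\le u_j(\theta')$ for all such $\theta'$. In particular,
\[
w\le u_j(\theta)\qquad\text{and}\qquad 0<w\,\big(\min\{x_i,\theta_1\}-\theta\big)\le U_j(\theta).
\]
We can therefore divide $w$ between its transmitter and its receiver:
\[
w=w\Big(1-\frac{\epsilon c}{U_j(\theta)}\Big)+\frac{\epsilon cw}{U_j(\theta)}
\le u_j(\theta)\Big[1-\frac{\epsilon c}{U_j(\theta)}\Big]^++\frac{\epsilon c}{\min\{x_i,\theta_1\}-\theta}.
\]
Each node occurs at most once in the matching, and so
\begin{equation}\label{eq:point}
f^{\Omega_\theta}_\cS\le\varphi_{\cA,\cS}(\theta)+\sum_{j\in\cS\setminus\cA}u_j(\theta)\Big[1-\frac{\epsilon c}{U_j(\theta)}\Big]^++\sum_{i\in\cB(\theta)}\frac{\epsilon c}{\min\{x_i,\theta_1\}-\theta},
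\end{equation}
where a term with $U_j(\theta)=0$ is read as zero. A rejected relay has $U_j(\theta_0)\le c$. The substitution $U=U_j(\theta)$ then gives
\[
\int_Iu_j(\theta)\Big[1-\frac{\epsilon c}{U_j(\theta)}\Big]^+\mathrm{d}\theta\le\int_0^c\Big[1-\frac{\epsilon c}U\Big]^+\mathrm{d}U=c\,\psi(\epsilon).
\]
Integrating~\eqref{eq:point} over $E$ and using~\eqref{eq:accepted} proves the lemma.

\section{Gaussian Networks}\label{app:gauss}

Consider a network with complex channel gains $h_{ij}$, unit noise variance and unit transmit power. Define $f^\Omega_\cS$, $\sT_k$ and $\sR_r$ as before, but with
\[
\rho(\cA,\cB)=\log_2\det(\mathbf{I}+\bH\bH^\dagger),\qquad\bH=[h_{ij}]_{i\in\cB,\,j\in\cA}.
\]
Then $\sT_n$ is the usual Gaussian approximate capacity~\cite{CTKS}.

\begin{prop}
If $\gamma$ is any of the upper bounds on $\Gamma_n(r,k)$ in Theorems~\ref{thm:one}--\ref{thm:cap}, then every Gaussian network satisfies $\sR_r\le\gamma\,\sT_k+O(n\log n)$. The lower bounds in Theorems~\ref{thm:general} and~\ref{thm:cap}, including the bound $(1-O(\beta))(\ln n)/k$ for $r=1$, are attained by Gaussian networks with arbitrarily large rates.
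\end{prop}

\begin{proof}
The gain $\partial_j(\cA,\cB)$ is the mutual information between a Gaussian input at $j$ and the outputs at $\cB$, when the inputs of $\cA$ act as independent Gaussian noise. Hence Proposition~\ref{prop:basic}(i) holds, and (ii) follows as before. Submodularity in $\Omega$ also holds~\cite{CTK}, which gives Proposition~\ref{prop:chain}.

Next, we prove Lemma~\ref{lem:match} with an additive term $O(n\log n)$. Let $\bH_\cA$ and $\bH_\cJ$ be the channel matrices into $\cB_1$. Write $\mathbf{I}+\bH_\cA\bH_\cA^\dagger=\mathbf{U}\mathbf{U}^\dagger$ with $\mathbf{U}$ upper triangular, and let $\widetilde\bH=\mathbf{U}^{-1}\bH_\cJ$. The trailing principal submatrices of $\mathbf{U}$ give the same factorization for each $\cB_l$. Thus
\[
w_{lj}=\log_2\Big(1+\sum_{l'\ge l}|\widetilde h_{l'j}|^2\Big),\qquad\text{and so}\qquad|\widetilde h_{lj}|^2\le2^{w_{lj}} .
\]
The joint gain is $\log_2\det(\mathbf{I}+\widetilde\bH\widetilde\bH^\dagger)$. By the Cauchy--Binet formula, this determinant is the sum of the squared moduli of all square minors of $\widetilde\bH$, including the empty one. There are at most $2^{n+2}$ terms. Each is at most $((n+2)!)^2\,2^\nu$, where $\nu$ is the maximum weight of a matching. The joint gain is therefore at most $\nu+O(n\log n)$.

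Consequently, Lemma~\ref{lem:select} holds with $f^{\Omega_\theta}_\cS-O(n\log n)$ as the integrand on its left-hand side. Section~\ref{sec:upper} then applies with $\sR_r-O(n\log n)$ in place of $\sR_r$.

For the lower bounds, take the networks of Section~\ref{sec:param} with $|h_{ij}|^2=2^{\xi\eta_{ij}}-1$, for any $\xi>0$ and any phases. A single link has value $\xi\eta_{ij}$. Several links into one hub have a joint value between the largest and the sum of their values, and values add over diagonal blocks. The proof of Proposition~\ref{prop:net} thus applies with $W$ and $B$ multiplied by $\xi$, and gives the same bounds on the ratios.
\end{proof}

\begin{thebibliography}{99}

\bibitem{JCM}
S.~Jain, M.~Cardone, and S.~Mohajer, ``When an energy-efficient scheduling is optimal for half-duplex relay networks?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021, arXiv:2105.03064.

\bibitem{ADT}
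A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp. 1872--1905, 2011.

\bibitem{CTK}
M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp. 4120--4134, 2016.

\bibitem{JCMjournal}
S.~Jain, M.~Cardone, and S.~Mohajer, ``Optimality of energy-efficient scheduling and relaying for half-duplex relay networks,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2022.

\bibitem{NOF}
C.~Nazaroglu, A.~\"Ozg\"ur, and C.~Fragouli, ``Wireless network simplification: The Gaussian $N$-relay diamond network,'' arXiv:1103.2046.

\bibitem{CEFT}
M.~Cardone, Y.~H. Ezzeldin, C.~Fragouli, and D.~Tuninetti, ``Network simplification in half-duplex: Building on submodularity,'' arXiv:1607.01441.

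\bibitem{JMC}
S.~Jain, S.~Mohajer, and M.~Cardone, ``Best relay selection in Gaussian half-duplex diamond networks,'' arXiv:2001.02851.

\bibitem{ESF}
Y.~H. Ezzeldin, A.~Sengupta, and C.~Fragouli, ``Wireless network simplification: The performance of routing,'' arXiv:1711.01007.

\bibitem{Lovasz}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.

\bibitem{CTKS}
M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp. 3559--3575, 2014.

\bibitem{BMKK}
A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause, ``Streaming submodular maximization: Massive data summarization on the fly,'' in \emph{Proc. ACM SIGKDD}, 2014.

\bibitem{ExOR}
S.~Biswas and R.~Morris, ``ExOR: Opportunistic multi-hop routing for wireless networks,'' in \emph{Proc. ACM SIGCOMM}, 2005.

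\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
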